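# THE MEMORY COST OF CONTRAST: A SPECTRAL LAW FOR LEARNING WITH AND WITHOUT NEGATIVE PAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-supervised methods resist collapse by consulting a memory of the representation distribution, such as a mean, a second moment or the usage of prototypes. We determine how large this memory has to be. Let a view consist of content and of $k$ Gaussian factors whose correlation across views is $\rho$. For an objective that reads $m$ statistics, however nonlinear, we prove that a local minimizer retains an effective number $r$ of the factors only if $m\ge\frac12 r\sum_i(\lambda_i-\rho)_+$, where the $\lambda_i$ are the eigenvalues of the augmentation operator of the content. The bound holds in every output dimension and for all symmetric content, which includes categorical attributes, angles and spheres. With $n$ noisy binary attributes the optimal memory is $\Theta(kn^\ell)$, where $\ell$ grows as the noise falls. It reaches $\Theta(k2^n)$, although the data have only $n+k$ latent variables. A loss with negative pairs avoids this storage at $O(n)$ operations per pair, but its kernel must then be exponentially large. Further bounds cover arbitrary augmentation graphs, non-Gaussian factors and stop-gradient rules that minimize no objective. All results concern population training with unrestricted encoders.

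## 1 INTRODUCTION

Joint-embedding methods train an encoder to give similar outputs on two views of one image. A constant encoder does this perfectly, so every method adds a mechanism against collapse. Some use negative pairs (Chen et al., 2020). Others use a predictor, prototypes or batch statistics (Grill et al., 2020; Caron et al., 2021; Bardes et al., 2022).

Dual memory retrieval (Anonymous, 2027) describes all of these mechanisms as memories of the representation distribution and compares ways of reading them. This view raises a prior question: *how much must be remembered?* One might expect that a representation of $D$ latent variables needs a memory polynomial in $D$, since second moments suffice to keep it at full rank. Particular losses are known to discard the variables that are less well shared between views. A better choice of statistics, or a learned memory, might be expected to repair this.

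We show that no choice of few statistics does. Let $v$ be a factor that the encoder uses, and let $\psi(u)$ be a function of the remaining content. The encoder can let $\psi$ impersonate part of the factor, by replacing $v$ with roughly $\sqrt{1-t^2\psi(u)^2}\,v+t\psi(u)$. If $\psi$ is better shared than $v$, the two views now agree more. A memory of $m$ numbers can notice only $m$ independent substitutions of this kind. The available substitutions are counted by the spectrum of the content, and there can be exponentially many.

Two steps turn this into a proof for arbitrary encoders. We implement the substitution by a transport that changes every statistic exactly linearly, so neither the statistics nor the encoder need to be regular. We then sum the second variation over whole eigenspaces, which removes its dependence on how the encoder mixes the factor with the content.

**Contributions.**

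- We prove a lower bound on the memory of every local minimizer of every objective with finitely many statistics and an inner-product alignment term (Theorem 1).
- We extend it to arbitrary content, to non-Gaussian factors and to stop-gradient rules with any memory update (Theorems 2 to 4).
- We match the bound up to constants on binary attributes and obtain an exponential separation in storage between learning with and without negative pairs. The same spectral quantity bounds the kernel size or the temperature that negative pairs need (Section 4).

## 2 RELATED WORK

**Feature suppression.** A few shared bits can suppress all other features (Chen et al., 2021), an effect analyzed for contrastive losses by Robinson et al. (2021) and Xue et al. (2023). Spectral objectives keep the leading eigenfunctions of the augmentation operator (HaoChen et al., 2021; Luthra et al., 2026). With unrestricted encoders they can fail on hypercube data unless the output dimension is exponential (Saunshi et al., 2022; HaoChen & Ma, 2023). LeJEPA (Balestriero & LeCun, 2025) recovers Gaussian variables that have a common correlation (Klindt et al., 2026), but can fail on other data (arXiv:2612.26987). These results concern specified losses. Our bounds range over the loss, the statistics and the output dimension.

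**Stop-gradient rules.** Tian et al. (2021), Ponce et al. (2025) and Arbel et al. (2026) analyze the equilibria of particular predictor methods. Anonymous (2027) leaves open which mechanisms suffice for a learned memory. Theorem 4 gives a necessary condition that does not depend on the memory update. Its linear-algebra step is a quantitative form of the test of Hautus (1969).

**Second variation.** The closest mathematical work is the dimension reduction of Heilman & Tarter (2021), which builds on Milman & Neeman (2022) and was extended to vector-valued maps by Hwang et al. (2023). There, translations show that a maximizer of Gaussian noise stability under $m$ mean constraints depends on at most $m$ directions. This is the case of constant $\psi$ in our argument, and it gives one constraint per factor. Letting the translation vary with the content multiplies that count by the spectral quantity. We also borrow the transport of Moser (1965) and the device of averaging over test variations (Lawson & Simons, 1973; Kröger, 1992).

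## 3 THE MEMORY LAW

### 3.1 Views, memory and retention

A view is $x=(u,v)$. The *content* $u$ lies in a standard probability space $(\mathcal U,\pi)$, and the pair $(u,u^+)$ is exchangeable. Its augmentation operator $P\psi(u):=\mathbb E[\psi(u^+)\mid u]$ is assumed positive semidefinite, as it is when the views are drawn independently from one image. Independently of the content, the *factors* $v,v^+$ are jointly Gaussian, each standard in $\mathbb R^k$, with cross-covariance $\rho\,\mathrm{Id}$ and $0<\rho<1$.

An encoder is any square-integrable map $f$ from views to a fixed Borel set $\mathcal Z\subseteq\mathbb R^d$. The observation may therefore be any measurable injective function of $x$. We write $z=f(x)$ and $z^+=f(x^+)$.

**Definition 1 (Objective with memory $m$).** *Let $\phi$, $\Phi$ and $R$ be measurable, with values in $\mathbb R^m$, $\mathbb R$ and a separable Hilbert space. Let $\Omega:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be arbitrary. Put*
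$$\mathcal L(f):=\Omega(M)+\mathbb E\,\Phi(z;M)-\mathbb E\big\langle R(z;M),R(z^+;M)\big\rangle,\qquad M:=\mathbb E\,\phi(z).$$
*The* read-out *is $F(x):=R(f(x);M)$. We admit encoders for which $\phi$ and $\Phi$ are integrable and $F\in L^2$. Local minimizers have finite loss and are taken in the $L^2$ distance.*

Hard constraints such as whitening enter through $\Omega$. Parameters that descend the same loss add nothing to $m$, because a joint local minimizer remains a local minimizer when they are frozen. Appendix B places existing methods in this form.

**Definition 2 (Sensitivity and retained rank).** *The* sensitivity *of the read-out to the factors is the $k\times k$ matrix*
$$G_{jl}(u,u'):=\mathbb E\big\langle\partial_{v_j}F(u,v),\,\partial_{v_l}F(u',v^+)\big\rangle .$$
*Its shared part is $I:=\mathbb E\operatorname{tr}G(u,u^+)$ and its peak is $\Gamma:=\operatorname{ess\,sup}_u\|G(u,u)\|_{\rm op}$. The* retained rank *is $r:=I/\Gamma\in[0,k]$, with $r:=0$ if $\Gamma\in\{0,\infty\}$.*

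Appendix A extends $G$ to every $F\in L^2$. The retained rank ignores scale, so $F=(y(u),\sigma v)$ has $r=k$ for every $\sigma>0$. With $\bar F(u):=\mathbb E_vF(u,v)$, the quantities $I$ and $\Gamma$ satisfy
$$\sum_j\|\mathbb E[v_jF]\|^2\le I,\qquad \mathbb E\big\langle (F-\bar F)(x),(F-\bar F)(x^+)\big\rangle\le\rho I,\qquad \Gamma\le\frac{\sup\|F\|^2}{1-\rho}.\tag{1}$$
A small $I$ thus means that bounded linear probes miss the factors, and that little of the variance due to them is shared between views.

### 3.2 The lower bound

**Proposition 1 (Unnoticed substitutions).** *At a local minimizer of an objective with memory $m$, the form*
$$Q(\xi):=\mathbb E\big[\xi(u)^\top G(u,u^+)\big(\xi(u^+)-\rho\,\xi(u)\big)\big]$$
*is not positive definite on any $(m+1)$-dimensional space of bounded maps $\xi:\mathcal U\to\mathbb R^k$. If $\Gamma<\infty$, all orthonormal $\psi_1,\dots,\psi_N\in L^2(\pi)$ satisfy*
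$$\sum_{i=1}^N\mathbb E\big[\operatorname{tr}G(u,u^+)\,\psi_i(u)\big(\psi_i(u^+)-\rho\,\psi_i(u)\big)\big]\le 2m\Gamma.\tag{2}$$

At $m=0$, constant maps $\xi$ give $I=0$. This covers any learned memory that descends a loss in which the positive enters as itself, the setting in which Anonymous (2027) observes that training fails.

**Definition 3 (Symmetric content).** *The content is* symmetric *when two conditions hold. **(a)** $\mathcal U$ is a compact metric space with a compact group of isometries that preserve $\pi$ and commute with $P$, and any two points are exchanged by some element of the group. **(b)** $P$ is compact, and $P^t$ is a Markov operator for every $t\in(0,1]$.*

Examples are uniform categorical attributes that are resampled with some probability, circles and spheres under Brownian noise, and all finite products of these. Define the *spectral excess*
$$N_\rho:=\sum_i(\lambda_i-\rho)_+,$$
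where $\lambda_i$ runs over the eigenvalues of $P$ with multiplicity.

**Theorem 1 (Memory law).** *On symmetric content, every local minimizer of every objective with memory $m$ satisfies*
$$m\;\ge\;\tfrac12\,r\,N_\rho .$$
*In particular, a read-out of norm at most one has $I\le 2m/\big((1-\rho)N_\rho\big)$.*

Our running example is *binary content*: $u$ is uniform on $\{\pm1\}^n$, and each bit differs between the views independently with probability $\delta\in(0,\frac12)$. With $\lambda:=1-2\delta$, the products $u_S:=\prod_{i\in S}u_i$ have eigenvalues $\lambda^{|S|}$, so
$$N_\rho=\sum_j\binom nj(\lambda^j-\rho)_+ .$$
For $100$ bits, $\delta=0.01$ and $\rho=\frac12$, the term $j=33$ alone exceeds $10^{24}$.

Appendix C proves the statements of this subsection.

### 3.3 Other content and other factors

Call orthonormal $\psi_1,\dots,\psi_N$ an *$\eta$-slow family* if $\langle\psi_i,P\psi_i\rangle\ge1-\eta$ for every $i$. Its density is $\omega:=\frac1N\sum_i\psi_i^2$. For example, $N$ clusters of equal mass, each left with probability at most $\eta$, give such a family with $\omega=1$.

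**Theorem 2 (Content without symmetry).** *Consider a local minimizer of an objective with memory $m$, with $0<\Gamma<\infty$.*

***(i)** For arbitrary content and any $\eta$-slow family, put $r_\omega:=\mathbb E[\omega(u)\operatorname{tr}G(u,u^+)]/\Gamma$. Then*
$$m\ge\tfrac12N\big((1-\rho)\,r_\omega-k\eta\big).$$

***(ii)** Let the content consist of $n$ i.i.d. pairs $(u_i,u_i^+)$. Let $e(u_1)$ have mean zero, variance one, a finite fourth moment and correlation $\lambda$ with $e(u_1^+)$. For $\ell\le n$ and $C:=2\ell(\mathbb Ee^4)^{\ell/2}$,*
$$m\ge\tfrac12\binom n\ell\Big((\lambda^\ell-\rho)\,r-Ck/\sqrt n\Big).$$

Part (ii) includes data whose latent variables are all Gaussian. For global minimizers the factors need not be Gaussian either.

**Theorem 3 (Arbitrary factors).** *Let $(v,v^+)$ be any exchangeable pair on an atomless standard probability space, independent of the content, with $\mathbb E[h(v)h(v^+)]\le\rho\,\mathbb Eh^2$ for all centered $h\in L^2$. Let the content be partitioned into finitely many cells of mass at most $1/N$, with the views in different cells with probability at most $\eta$. Suppose $f$ is within $\varepsilon$ of the infimum of an objective with memory $m$, and $g:=F-\bar F$ has $\|g\|\le\beta$ almost surely. Then $I_0:=\mathbb E\langle g(u,v),g(u^+,v)\rangle$ satisfies*
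$$(1-\rho)\,I_0\le\varepsilon+2\beta^2\Big(\eta+\frac{m+1}N\Big).$$
*Moreover $\|\mathbb E[h(v)F]\|^2\le I_0$ for every centered $h$ of variance one.*

Appendix D proves both theorems.

### 3.4 Rules that minimize no objective

A stop-gradient rule generally has no objective. We model a slow teacher by letting the student fit its targets exactly. Let $\mathbf P$ denote conditional expectation over $x^+$ given $x$. For a step size $\alpha\in(0,1]$, the rule is
$$M_{t+1}=\mathcal M(f_t,M_t)\in\mathbb R^m,\qquad f_{t+1}=(1-\alpha)f_t+\alpha\,\Psi\big(\mathbf PR(f_t;M_{t+1});M_{t+1}\big).$$
Here $R$ is the retrieval of the positive, $\Psi$ is the best response of the student, and the memory update $\mathcal M$ may be derived or learned. In dual memory retrieval, $R=R_\tau$ and $\Psi(y;M)$ minimizes $\Phi_{\tau+\Delta\tau}(z;M)-\langle z,y\rangle$ over $z$.

At a fixed point with $F=R(f)\in L^2$, assume that $R$ and $\Psi$ are $C^1$ near the points where they are evaluated. Write $R'(x)$ and $\Psi'(x)$ for their Jacobians there, and let $\sup\|R'\|\cdot\sup\|\Psi'\|\le L$. With $Ja:=\Psi'\,\mathbf P(R'a)$, the linearized rule has the form
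$$\mu_{t+1}=Va_t+W\mu_t,\qquad a_{t+1}=(1-\alpha)a_t+\alpha Ja_t+Z\mu_{t+1},\tag{3}$$
where $a_t\in L^2$ perturbs the encoder and $\mu_t\in\mathbb R^m$ perturbs the memory. We allow any linear maps $V,W,Z$.

**Definition 4 (Stable fixed point).** *The fixed point is* $\kappa$-stable *if $\|a_t\|\le\kappa\|a_0\|$ for all $t$ whenever $\mu_0=0$.*

A fixed point is differentiable in $v$, so we measure retention with $H(u):=\mathbb E_v[\nabla_vf^\top\nabla_vf]$. Assume that $\tilde\Gamma:=\operatorname{ess\,sup}\|H\|_{\rm op}$ is positive and finite, and put $\tilde r_\omega:=\mathbb E[\omega\operatorname{tr}H]/\tilde\Gamma$.

**Theorem 4 (Stop-gradient rules).** *Consider a $\kappa$-stable fixed point.*

***(i)** For arbitrary content and any $\eta$-slow family, $\;m\ge N\big(\tilde r_\omega-2k\eta\,\kappa^2L^2/(1-\rho)^2\big)$.*

***(ii)** On binary content with $\lambda^\ell>\rho$, there is $C=C(\lambda,\rho,\ell)$ such that $n\ge C\kappa^2L^2$ implies $m\ge\frac12\tilde r_1\binom n\ell$.*

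Appendix E gives the proof.

## 4 LEARNING WITH AND WITHOUT NEGATIVE PAIRS

### 4.1 Matching constructions

Take binary content with $\lambda>\rho$. Put $\Delta:=\lambda-\max(\lambda^2,\rho)$ and $\mathcal S:=\{S:\lambda^{|S|}\ge\rho\}$. The output is $z=(y,w)$ with $y\in\{\pm1\}^n$, and $z^-$ denotes the output on an independent view. Define
$$\mathcal L_y:=-2\,\mathbb E\langle y,y^+\rangle+2\|\mathbb Ey\|^2+\|\mathbb Eyy^\top\|_F^2 .$$
Its last two terms equal $\mathbb E[2\langle y,y^-\rangle+\langle y,y^-\rangle^2]$, so they can be computed from either a memory or negative pairs.

**Theorem 5 (Constructions).** *There is an absolute constant $C$ for which the following hold.*

***(i)** Let $w\in\mathbb R^k$ and $\Lambda=Ck|\mathcal S|/\Delta$. The objective*
$$\Lambda\mathcal L_y-2\,\mathbb E\langle w,w^+\rangle+\|\mathbb Eww^\top\|_F^2+4\sum_{S\in\mathcal S}\|\mathbb E[w\,y_S]\|^2$$
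*has memory $k|\mathcal S|+\binom{n+1}2+\binom{k+1}2$. Its global minimizers are exactly the encoders for which $y$ is a signed permutation of $u$ and $w=\sqrt\rho\,Ov$ with $O$ orthogonal.*

***(ii)** Let $k=1$, $w\in\{\pm1\}$ and $\Lambda=C/\Delta$. The loss*
$$\Lambda\mathcal L_y-2\,\mathbb E[ww^+]+2\,\mathbb E\Big[w\,w^-\prod_{i=1}^n(1+\lambda y_iy_i^-)\Big]$$
*is the mean of a function of $(z,z^+,z^-)$ that takes $O(n)$ operations to evaluate. Its global minimizers are exactly the encoders for which $y$ is a signed permutation of $u$ and $w=\pm\operatorname{sign}v$.*

All of these minimizers have $r=k$. The first construction adapts the decorrelation step of Sprekeler et al. (2014). The second weights negatives by a kernel, as in conditional contrastive learning (Tsai et al., 2022).

**Corollary 1 (Optimal memory).** *On binary content with $k\le n$, let $m_*$ be the least memory of an objective that has a local minimizer with $r\ge k/2$.*

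***(i)** For fixed $\lambda$ and $\rho$ with $\lambda^{\ell+1}<\rho<\lambda^\ell$ and $\ell\ge2$, we have $m_*=\Theta(kn^\ell)$.*

***(ii)** For $n\ge2$, $\delta=1/(4n)$ and $\rho=\frac12$,*
$$k2^n/16\;\le\;m_*\;\le\;k2^n+n(n+1).$$

In case (ii) with $k=1$, every local minimizer with memory $m$ and a unit-norm read-out has $\|\mathbb E[vF]\|^2\le16m2^{-n}$. The loss with negative pairs reaches $\Omega(n^{-2})$ after the same normalization, in output dimension $n+1$.

### 4.2 The cost of negative pairs

The kernel in Theorem 5(ii) takes values of order $2^n$. This is unavoidable.

**Proposition 2 (Kernel size and temperature).** *Let the content be symmetric.*

***(i)** Let $\mathsf K(z,z')=\langle\varphi(z),\varphi(z')\rangle$ for a measurable map $\varphi$ into a separable Hilbert space. Every local minimizer of $\mathbb E\Phi(z)+\mathbb E\mathsf K(z,z^-)-\mathbb E\langle R(z),R(z^+)\rangle$ satisfies $I\,N_\rho\le\mathbb E\,\mathsf K(z,z)$.*

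***(ii)** On the unit sphere, every local minimizer of the population InfoNCE loss (Wang & Isola, 2020), $-\mathbb E\langle z,z^+\rangle+\tau\,\mathbb E_z\log\mathbb E_{z^-}e^{\langle z,z^-\rangle/\tau}$, satisfies $I\,N_\rho\le\tau e^{2/\tau}$, with $F=f$.*

Both kinds of method therefore pay for the spectral excess. One pays in stored statistics, and the other in the size of its kernel. Appendix F proves the statements of this section.

## 5 CONCLUSION

The memory needed to retain a factor is governed by the number of functions that are better shared than it, which can be exponential in the number of latent variables. Nonlinear statistics, jointly trained parameters and wider outputs do not reduce this requirement. Negative pairs remove the storage, but need a correspondingly sharp kernel. Within these classes of methods, retaining weak factors at a lower cost has to rely on the architecture or on the training path.

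## REFERENCES

Anonymous. Dual memory retrieval: Bridging contrastive learning with and without negative pairs. Under review at *ICLR*, 2027.

M. Arbel, B. Terver, and J. Ponce. PEIRA: Why JEPA self-distillation may collapse and how to prevent it. arXiv:2605.17671, 2026.

R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

A. Bardes, J. Ponce, and Y. LeCun. VICReg: Variance-invariance-covariance regularization for self-supervised learning. *ICLR*, 2022.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

M. Caron et al. Emerging properties in self-supervised vision transformers. *ICCV*, 2021.

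T. Chen, S. Kornblith, M. Norouzi, and G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.

T. Chen, C. Luo, and L. Li. Intriguing properties of contrastive losses. *NeurIPS*, 2021.

E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 29, 2002.

J.-B. Grill et al. Bootstrap your own latent. *NeurIPS*, 2020.

J. Z. HaoChen and T. Ma. A theoretical study of inductive biases in contrastive learning. *ICLR*, 2023.

J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indag. Math.*, 31, 1969.

S. Heilman and A. Tarter. Three candidate plurality is stablest for small correlations. arXiv:2011.05583, 2021.

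Y. Hwang, J. Neeman, O. Parekh, K. Thompson, and J. Wright. Unique Games hardness of Quantum Max-Cut, and a conjectured vector-valued Borell's inequality. *SODA*, 2023.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

P. Kröger. Upper bounds for the Neumann eigenvalues on a bounded domain in Euclidean space. *J. Funct. Anal.*, 106, 1992.

H. B. Lawson and J. Simons. On stable currents and their application to global problems in real and complex geometry. *Ann. Math.*, 98, 1973.

A. Luthra, L. Bryant, T. Zhu, and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.

E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Ann. Math.*, 195, 2022.

J. Moser. On the volume elements on a manifold. *Trans. AMS*, 120, 1965.

E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.*, 17, 2015.

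J. Ponce, B. Terver, M. Hebert, and M. Arbel. Dual perspectives on non-contrastive self-supervised learning. arXiv:2507.01028, 2025.

J. Robinson et al. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021.

N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.

H. Sprekeler, T. Zito, and L. Wiskott. An extension of slow feature analysis for nonlinear blind source separation. *JMLR*, 15, 2014.

R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37, 1969.

Y. Tian, X. Chen, and S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. *ICML*, 2021.

Y.-H. H. Tsai et al. Conditional contrastive learning with kernel. *ICLR*, 2022.

T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

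Why JEPA and LeJEPA can fail at every global optimum: A mathematical impossibility result for predictive representation learning. arXiv:2612.26987, 2026.

Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, and B. Mirzasoleiman. Which features are learnt by contrastive learning? *ICML*, 2023.

## A NOTATION AND CITED RESULTS

### A.1 Notation

Let $\gamma$ be the density of $v$ and $p_0$ the density of $(v,v^+)$. Put $Uh(v):=\mathbb E[h(v^+)\mid v]$, so that $\mathbf P=P\otimes U$. The orthonormal Hermite polynomials satisfy $U\mathsf H_\alpha=\rho^{|\alpha|}\mathsf H_\alpha$. The standard basis of $\mathbb R^k$ is $\mathbf e_1,\dots,\mathbf e_k$, and a superscript $+$ marks evaluation at the second view.

For $F(u,\cdot)=\sum_\alpha F_\alpha(u)\mathsf H_\alpha$ in $L^2$, put
$$h_j(u):=\sum_{\alpha:\,\alpha_j\ge1}\sqrt{\alpha_j}\,\rho^{(|\alpha|-1)/2}F_\alpha(u)\,\mathsf H_{\alpha-\mathbf e_j}.$$
We define $G$ in general by either side of
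$$\langle h_j(u),h_l(u')\rangle=\iint\langle F(u,v),F(u',v')\rangle\,\partial_{v_j}\partial_{v'_l}p_0\;dv\,dv'.\tag{4}$$
For polynomials in $v$, both sides equal the expression in Definition 2. Both are continuous in $L^2$. For the left side this follows from $s\rho^{s-1}\le1/(1-\rho)$ for integers $s\ge1$. For the right side it follows from Cauchy–Schwarz and
$$\iint e^{C(|v|+|v'|)}\,\frac{p_0(v,v')^2}{\gamma(v)\gamma(v')}\,dv\,dv'<\infty\qquad\text{for every }C.\tag{5}$$
The integral is finite because the precision matrix of $p_0$ has eigenvalues $1/(1\pm\rho)>\frac12$.

By (4), $\|G(u,u^+)\|_{\rm op}\le\Gamma$ almost surely, and
$$\operatorname{tr}G(u,u')=\sum_\alpha|\alpha|\rho^{|\alpha|-1}\langle F_\alpha(u),F_\alpha(u')\rangle .$$
Since $P\succeq0$ and $P1=1$, we have $\langle F_\alpha,PF_\alpha\rangle\ge\|\mathbb EF_\alpha\|^2$. The three inequalities in (1) follow term by term.

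### A.2 Cited results

**Shapley–Folkman lemma** (Starr, 1969). A point of a finite sum $\sum_i\operatorname{conv}A_i\subseteq\mathbb R^q$ can be written as $\sum_ix_i$ with $x_i\in\operatorname{conv}A_i$, and with $x_i\in A_i$ for all but $q$ indices.

**FKN theorem** (Friedgut et al., 2002). If $b:\{\pm1\}^n\to\{\pm1\}$ is within squared $L^2$ distance $\epsilon$ of $\operatorname{span}(u_1,\dots,u_n)$, then $b$ differs from some $\pm u_j$ with probability at most $C_1\epsilon$, for an absolute constant $C_1$.

**Borell's theorem** (Borell, 1985; equality case by Mossel & Neeman, 2015). Among sets $A$ of a given Gaussian measure in $(0,1)$, half-spaces maximize $\Pr(v\in A,\ v^+\in A)$, and up to null sets they are the only maximizers.

## B RELATION TO EXISTING METHODS

Table 1 lists population versions of existing mechanisms. A squared-distance alignment term fits Definition 1 by moving the squared norms into $\Phi$.

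Table 1: Memory of existing mechanisms in output dimension $d$.

| Mechanism | Memory | Result |
|---|---|---|
| Learned memory, positive entering as itself | $0$ | Proposition 1 |
| Centering or standardization of the output | $\le2d$ | Theorems 1–3 |
| Inner product of assignments to $K$ prototypes, with any penalty or constraint on their usage | $K$ | Theorems 1–3 |
| Spectral contrastive loss, VICReg, whitening, spectral dual memory retrieval at $\tau=0$ | $\le d(d+3)/2$ | Theorems 1–3 |
| LeJEPA with $s$ fixed slices and $q$ frequencies | $2sq$ | Theorems 1–3 |
| LeJEPA with resampled slices, InfoNCE | infinite | Proposition 2 |
| Dual memory retrieval at any levels, with a slow teacher | entries of the memory state | Theorem 4 |

Spectral dual memory retrieval at $\tau=0$ has an objective. Its self-guided retrieval is the gradient of a multiple of $\operatorname{tr}\Sigma^{1+\Delta\tau}$, where $\Sigma$ is the positivized second moment.

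## C PROOF OF THE MEMORY LAW

### C.1 Transport of the factors

Fix $\chi\in C_c^\infty(\mathbb R^k)$ equal to one near the origin, a scale $b\ge1$ and a bounded measurable $\xi:\mathcal U\to\mathbb R^k$. Put
$$\zeta(u,v):=\chi(v/b)\,\xi(u),\qquad s:=\langle\zeta,v\rangle-\operatorname{div}_v\zeta .$$
Then $s$ is bounded and linear in $\xi$, and $\operatorname{div}_v(\gamma\zeta)=-s\gamma$. As $b\to\infty$, $s$ tends to $\langle\xi(u),v\rangle$ in $L^2$.

For small $|t|$, let $\Theta^u_t$ be the flow on $\mathbb R^k$ of the time-dependent field $\zeta/(1+ts)$, and put $f_t(u,v):=f(u,\Theta_t^uv)$. The density $(1+ts)\gamma$ solves the continuity equation of this field, so it is the density of $\Theta^u_tv$. Hence
$$\mathbb E\,\varphi(f_t)=\mathbb E\,\varphi(f)+t\,\mathbb E[\varphi(f)\,s]\tag{6}$$
whenever $\varphi(f)$ is integrable. The encoder $f_t$ takes values in $\mathcal Z$. It tends to $f$ in $L^2$, because the composition operators are uniformly bounded and converge on bounded functions that are continuous in $v$.

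**Lemma 1 (Second variation).** *The function $A(t):=\mathbb E\langle F(u,\Theta^u_tv),F(u^+,\Theta^{u^+}_tv^+)\rangle$ is $C^2$ near zero. The quantity $Q_b(\xi):=\frac12A''(0)$ is a quadratic form in $\xi$, and $Q_b(\xi)\to Q(\xi)$ as $b\to\infty$.*

*Proof.* Given $(u,u^+)$, let $p_t$ be the density of the transported pair, so that
$$A(t)=\mathbb E\iint\langle F(u,v),F(u^+,v^+)\rangle\,p_t\,dv\,dv^+ .$$
The inverse flows move points by bounded amounts and have bounded derivatives, uniformly in the content. By the change of variables formula, $|\partial_t^ip_t|\le Ce^{C(|v|+|v^+|)}p_0$ for $i\le2$. By (5) we may differentiate under the integral.

Put $\mathsf Dq:=-\operatorname{div}_v(q\zeta)-\operatorname{div}_{v^+}(q\zeta^+)$. Differentiating the continuity equation of the pair gives
$$\ddot p_0=\mathsf D^2p_0+\operatorname{div}_v(p_0s\zeta)+\operatorname{div}_{v^+}(p_0s^+\zeta^+).$$
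This is quadratic in $\xi$. It is bounded by a polynomial times $p_0$, uniformly in $b$. Write $\partial_a$ and $\partial^+_a$ for derivatives along $a$ in $v$ and in $v^+$. The pointwise limit as $b\to\infty$ is
$$(\partial_\xi+\partial^+_{\xi^+})^2p_0+\partial_\xi\big(\langle\xi,v\rangle p_0\big)+\partial^+_{\xi^+}\big(\langle\xi^+,v^+\rangle p_0\big).$$
The Gaussian density satisfies $\langle a,v\rangle p_0=-(\partial_a+\rho\,\partial^+_a)p_0$, and likewise with the views exchanged. The derivatives taken twice in one view therefore cancel, leaving
$$2\,\partial_\xi\partial^+_{\xi^+}p_0-\rho\,\partial_\xi\partial^+_\xi p_0-\rho\,\partial_{\xi^+}\partial^+_{\xi^+}p_0 .$$
By dominated convergence and (4),
$$A''(0)\to\mathbb E\big[2\xi^\top G\xi^+-\rho\,\xi^\top G\xi-\rho\,\xi^{+\top}G\xi^+\big],\qquad G=G(u,u^+).$$
The last two terms have equal means, by exchangeability and $G(u^+,u)=G(u,u^+)^\top$. □

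*Proof of Proposition 1.* Suppose $Q$ is positive definite on an $(m+1)$-dimensional space of bounded maps. Then so is $Q_b$ for some $b$. Choose $\xi\ne0$ in this space with $\mathbb E[\phi(f)s]=0$, which is a system of $m$ linear equations.

By (6), the memory of $f_t$ equals $M$ for all small $t$, and $\mathbb E\Phi(f_t;M)$ is affine in $t$. Hence $\mathcal L(f_t)$ has second derivative $-2Q_b(\xi)<0$ at zero. This contradicts local minimality.

If $\Gamma<\infty$, then $|Q(\xi)|\le2\Gamma\|\xi\|^2$, so the statement extends by density to square-integrable $\xi$. On the span of the orthonormal maps $\psi_i\mathbf e_j$, the form $Q$ thus has at most $m$ positive eigenvalues, each at most $2\Gamma$. Its trace there is the left side of (2). □

### C.2 Averaging over an eigenspace

**Lemma 2 (Modulation).** *Let the content be symmetric, and let $\psi_1,\dots,\psi_q$ be an orthonormal basis of the eigenspace of $P$ with eigenvalue $\nu>0$. Then the $\psi_i$ are bounded, $\frac1q\sum_i\psi_i^2=1$, and*
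$$\frac1q\sum_i\langle\psi_ih,P(\psi_ih)\rangle\ge\nu\,\langle h,Ph\rangle$$
*for every square-integrable $h$ with values in a separable Hilbert space.*

*Proof.* It suffices to treat scalar $h$. On a compact homogeneous space, finite-dimensional invariant subspaces of $L^2$ consist of continuous functions. The kernel $\mathsf k(u,u'):=\frac1q\sum_i\psi_i(u)\psi_i(u')$ is therefore continuous and invariant. By transitivity $\mathsf k(u,u)=1$, and so $|\mathsf k|\le1$.

The operator $Bh:=\frac1q\sum_i\psi_iP(\psi_ih)$ is positive semidefinite. It does not depend on the choice of basis, so it commutes with the group. Let $\Pi_\theta$ project onto the eigenspace of $P$ with eigenvalue $\theta$. For $\theta>0$ and $\theta'\ne\theta$, the operator $\Pi_\theta B\Pi_{\theta'}$ has finite rank and a continuous invariant kernel. This kernel is symmetric, because any two points can be exchanged. The operator thus equals its adjoint $\Pi_{\theta'}B\Pi_\theta$, and so it vanishes. It remains to treat a unit eigenfunction $h$ with eigenvalue $\theta>0$.

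For $t\in(0,1]$ put $\beta(t):=\frac1q\sum_i\langle\psi_ih,P^t(\psi_ih)\rangle$. Since $\frac1q\sum_i\|\psi_ih\|^2=1$, the spectral theorem writes $\beta(t)$ as the $t$-th moment of a probability measure on $[0,1]$. Jensen's inequality gives $\beta(1)\ge\beta(t)^{1/t}$.

Let $(u,u')$ be a pair with transition operator $P^t$. Using $1-\mathsf k\ge0$, exchangeability and $\mathbb E[\mathsf k(u,u')\mid u]=\nu^t$,
$$\beta(t)=\theta^t-\mathbb E\big[h(u)h(u')(1-\mathsf k)\big]\ge\theta^t-\mathbb E\big[h(u)^2(1-\mathsf k)\big]=\theta^t+\nu^t-1 .$$
Finally $(\theta^t+\nu^t-1)^{1/t}\to\theta\nu$ as $t\to0$. □

*Proof of Theorem 1.* We may assume $0<\Gamma<\infty$. By (4), $\operatorname{tr}G(u,u')=\sum_j\langle h_j(u),h_j(u')\rangle$. Apply Lemma 2 to each $h_j$ and to each eigenspace with $\nu>\rho$. Summing over an orthonormal basis of these eigenspaces gives
$$\sum_{i,j}Q(\psi_i\mathbf e_j)\ge I\,N_\rho .\tag{7}$$
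By (2) the left side is at most $2m\Gamma$. The bound for unit-norm read-outs follows from (1). □

The derivation of (7) uses neither minimality nor finiteness of $\Gamma$.

## D OTHER CONTENT AND OTHER FACTORS

*Proof of Theorem 2.* Write $T:=\operatorname{tr}G(u,u^+)$. It is symmetric in the two views, and $|T|\le k\Gamma$.

(i) By exchangeability,
$$\mathbb E[T\psi_i(\psi_i^+-\rho\psi_i)]=(1-\rho)\,\mathbb E[T\psi_i^2]-\tfrac12\mathbb E[T(\psi_i-\psi_i^+)^2]\ge(1-\rho)\,\mathbb E[T\psi_i^2]-k\Gamma\eta .$$
Sum over $i$ and apply (2).

(ii) The products $\psi_S:=\prod_{i\in S}e(u_i)$ with $|S|=\ell$ are orthonormal. Let $X$ be the average of $\psi_S(\psi_S^+-\rho\psi_S)$ over these sets. Its mean is $\lambda^\ell-\rho$. Each term has second moment at most $4(\mathbb Ee^4)^\ell$. Terms with disjoint sets are independent, and at most a fraction $\ell^2/n$ of the pairs of sets intersect. So $\operatorname{Var}X\le C^2/n$, and
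$$\mathbb E[TX]\ge(\lambda^\ell-\rho)I-Ck\Gamma/\sqrt n .$$
Apply (2). □

*Proof of Theorem 3.* Hold $M$ at its value for $f$, and let $P$ act on the content variable. Put
$$\varphi_0(u,v):=\Phi(f(u,v);M)-2\langle g(u,v),P\bar F(u)\rangle-\langle g(u,v),(Pg)(u,v)\rangle .$$
Then $\mathbb E\varphi_0=\mathbb E\Phi-I_0$. Let $\varphi:=(\phi\circ f,\varphi_0)\in\mathbb R^{m+1}$, and for each cell $C_i$ put $a_i(v):=\mathbb E_u[\mathbf 1_{C_i}\varphi(u,v)]$.

Restrict $v$ to a set of full measure on which these integrals exist, the sections of $f$ and $F$ are square-integrable, and $\|g(\cdot,v)\|\le\beta$ almost everywhere. The mean of $a_i$ lies in the convex hull of its values on this set. By the Shapley–Folkman lemma, $\mathbb E\varphi=\sum_i\mathbb Ea_i$ is a sum of one value of each $a_i$, except for at most $m+1$ cells, which contribute finite convex combinations.

Since $v$ is atomless, these choices are realized by a finitely valued map $V(u,v)$ that depends on $u$ only through its cell and is constant on every other cell. It satisfies
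$$\mathbb E\varphi(u,V)=\mathbb E\varphi(u,v),\qquad\Pr(V\ne V^+)\le\eta+(m+1)/N .$$
The encoder $f'(u,v):=f(u,V(u,v))$ therefore has memory $M$ and read-out $\bar F(u)+g(u,V)$. Expand its alignment term. In the product of the two $g$ terms, replacing $g(u^+,V^+)$ by $g(u^+,V)$ costs at most $2\beta^2\Pr(V\ne V^+)$. Hence
$$\mathcal L(f')\le\Omega(M)-\langle\bar F,P\bar F\rangle+\mathbb E\Phi-I_0+2\beta^2\big(\eta+(m+1)/N\big).$$
On the other hand,
$$\mathcal L(f)=\Omega(M)-\langle\bar F,P\bar F\rangle+\mathbb E\Phi-\langle g,\mathbf Pg\rangle .$$
Here $\langle g,\mathbf Pg\rangle\le\rho I_0$, because $P\succeq0$ and $g$ is centered in $v$. The first claim follows from $\mathcal L(f)\le\mathcal L(f')+\varepsilon$. For the second, $\|\mathbb E[hF]\|^2\le\mathbb E_v\|\mathbb E_ug\|^2\le I_0$. □

## E STOP-GRADIENT RULES

**Lemma 3 (Unobserved growth).** *At a $\kappa$-stable fixed point, if $Va=0$ and $\theta>1$, then $\|a\|\le\kappa\|Ja-\theta a\|/(\theta-1)$.*

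*Proof.* Let $\mathcal J$ be one step of (3). Put $e:=Ja-\theta a$ and $\vartheta:=1+\alpha(\theta-1)$. Then $\mathcal J(a,0)=\vartheta(a,0)+\alpha(e,0)$, so
$$(a,0)=\vartheta^{-t}\mathcal J^t(a,0)-\alpha\sum_{i<t}\vartheta^{-i-1}\mathcal J^i(e,0).$$
Bound the first components by stability and let $t\to\infty$. □

*Proof of Theorem 4.* The fixed point satisfies $f=\Psi(\mathbf PF)$. The function $\mathbf PF$ is smooth in $v$ with square-integrable first derivatives. So $g_j:=\partial_{v_j}f$ and $\partial_{v_j}F=R'g_j$ are square-integrable. The commutation $\partial_{v_j}\mathbf P=\rho\,\mathbf P\partial_{v_j}$ then gives
$$Jg_j=g_j/\rho .$$

For a map $\xi$ put $a_\xi:=\sum_j\xi_j(u)g_j$, so that $\|a_\xi\|^2=\mathbb E[\xi^\top H\xi]$. For $\theta>1$, consider the quadratic form
$$\|a_\xi\|^2-\frac{\kappa^2}{(\theta-1)^2}\|Ja_\xi-\theta a_\xi\|^2 .\tag{8}$$
It is at most $\tilde\Gamma\|\xi\|^2$. By Lemma 3 it is non-positive on the subspace $Va_\xi=0$, which has codimension at most $m$. Its trace on any finite-dimensional space is therefore at most $m\tilde\Gamma$.

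(i) Take $\theta=1/\rho$. Then
$$(Ja_\xi-\theta a_\xi)(x)=\Psi'(x)\,\mathbb E\Big[R'(x^+)\sum_j(\xi_j^+-\xi_j)\,g_j(x^+)\;\Big|\;x\Big].$$
By Jensen's inequality and the independence of $v^+$ from the content, its squared norm is at most $L^2\tilde\Gamma\,\mathbb E\|\xi^+-\xi\|^2$. For $\xi=\psi_i\mathbf e_j$ this is at most $2\eta L^2\tilde\Gamma$. Summing (8) over $i$ and $j$ gives the claim.

(ii) Take $\theta=\lambda^\ell/\rho$ and $\xi=u_S\mathbf e_j$ with $|S|=\ell$. Expand $q:=R'g_j=\sum_Tq_T(v)\,u_T$. Then
$$Ja_\xi-\theta a_\xi=\Psi'\big[\mathbf P(u_Sq)-\lambda^\ell u_S\mathbf Pq\big]=\Psi'\sum_T\big(\lambda^{|S\triangle T|}-\lambda^{\ell+|T|}\big)\,u_{S\triangle T}\,Uq_T .$$
The coefficient vanishes unless $S$ meets $T$, which happens for at most a fraction $\ell|T|/n$ of the sets $S$. Its mean square over $S$ is thus at most
$$\frac{\ell|T|}n\,\lambda^{2(|T|-\ell)_+}\le\frac{C'}n,\qquad C':=\ell\Big(\ell+\frac1{1-\lambda^2}\Big).$$
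By Parseval's identity, the mean over $S$ of $\|Ja_\xi-\theta a_\xi\|^2$ is at most $C'L^2\|g_j\|^2/n$, while $\|a_\xi\|=\|g_j\|$. Once $n\ge2C'\kappa^2L^2/(\theta-1)^2$, the trace of (8) is at least $\frac12\binom n\ell\,\mathbb E\operatorname{tr}H$. □

## F CONSTRUCTIONS AND NEGATIVE PAIRS

**Lemma 4 (Recovery of the content).** *There is an absolute constant $c>0$ such that, for every $y$ with values in $\{\pm1\}^n$, some signed permutation $\sigma$ satisfies*
$$\mathcal L_y(y)-\mathcal L_y(u)\ge c\,\Delta\,\Pr(y\ne\sigma u).$$

*Proof.* Let $l_i$ be the projection of $y_i$ onto $\operatorname{span}(u_1,\dots,u_n)$, and put $\epsilon_i:=\|y_i-l_i\|^2$. The operator $\mathbf P-\mathbb E$ equals $\lambda$ on this span and is at most $\lambda-\Delta$ on its complement. So
$$\mathcal L_y(y)-\mathcal L_y(u)\ge2\Delta\sum_i\epsilon_i+\sum_{i\ne i'}(\mathbb Ey_iy_{i'})^2 .$$
The function $\operatorname{sign}l_i$ is pointwise at least as close to $l_i$ as $y_i$ is, and it differs from $y_i$ with probability at most $\epsilon_i$. By the FKN theorem, there are signs and indices $j(i)$ such that $y_i=\pm u_{j(i)}$ for all $i$, outside an event of probability at most $p:=(C_1+1)\sum_i\epsilon_i$.

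If $j$ is injective, the claim follows. Otherwise $|\mathbb Ey_iy_{i'}|\ge1-2p$ for some $i\ne i'$. The excess is then at least $2\Delta p/(C_1+1)+(1-2p)_+^2\ge c\Delta$, and any $\sigma$ works. □

*Proof of Theorem 5.* Both losses are invariant under signed permutations of $y$, so we may take $\sigma$ to be the identity in Lemma 4. Put $\epsilon:=\Pr(y\ne u)$, and write $\mathcal L_w$ for the terms other than $\Lambda\mathcal L_y$.

(i) The stated encoders have $\mathcal L_w=-k\rho^2$. Put $\Sigma:=\mathbb Eww^\top$. If $\operatorname{tr}\Sigma>2k$, then $\mathcal L_w\ge-2\operatorname{tr}\Sigma+(\operatorname{tr}\Sigma)^2/k>0$, and the encoder is worse than the stated ones.

Otherwise $\|\mathbb E[w(y_S-u_S)]\|^2\le8k\epsilon$ by Cauchy–Schwarz. Let $\Pi$ project onto $\operatorname{span}\{u_S:S\in\mathcal S\}$. The inequality $4\|a\|^2\ge2\|b\|^2-4\|a-b\|^2$ gives
$$\mathcal L_w\ge-2\langle w,(\mathbf P-\Pi)w\rangle+\|\Sigma\|_F^2-32k|\mathcal S|\,\epsilon .$$
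The top eigenvalue of $\mathbf P-\Pi$ is $\rho$, with eigenspace $\operatorname{span}(v_1,\dots,v_k)$. The first two terms are therefore at least
$$-2\rho\operatorname{tr}\Sigma+\|\Sigma\|_F^2\ge-k\rho^2,$$
with equality throughout only for $w=\sqrt\rho\,Ov$. If $c\Delta\Lambda>32k|\mathcal S|$, Lemma 4 makes every encoder with $\epsilon>0$ strictly worse.

(ii) Put $\bar w:=\mathbb E_vw$ and $g:=w-\bar w$. The expectation over the negative pair equals $\sum_S\lambda^{|S|}(\mathbb E[wy_S])^2$. Apply $a^2\ge b^2+2b(a-b)$ with $b=\mathbb E[wu_S]$. Since $|P\bar w|\le1$, the sum is at least
$$\langle\bar w,P\bar w\rangle+2\,\mathbb E\big[w\,\big(P\bar w(y)-P\bar w(u)\big)\big]\ge\langle\bar w,P\bar w\rangle-4\epsilon .$$
Hence $\mathcal L_w\ge-2\langle g,\mathbf Pg\rangle-8\epsilon$, with equality when $\epsilon=0$. If $c\Delta\Lambda>8$, the minimizers are the encoders with $\epsilon=0$ that maximize $\langle g,\mathbf Pg\rangle$.

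Now $\langle g,\mathbf Pg\rangle\le\mathbb E_u\operatorname{Cov}\big(w(u,v),w(u,v^+)\big)$. Equality holds only if $g$ does not depend on $u$, because $\lambda<1$ and $U$ is positive definite. By Borell's theorem, each non-zero covariance is at most that of some $\operatorname{sign}(v-a)$, which is
$$\frac2\pi\int_0^\rho\frac{e^{-a^2/(1+t)}}{\sqrt{1-t^2}}\,dt .$$
This is largest only at $a=0$. The equality case gives $w=\pm\operatorname{sign}v$, with one sign for all $u$. □

*Proof of Corollary 1.* Theorem 1 gives $m_*\ge kN_\rho/4$, and Theorem 5(i) gives $m_*\le k|\mathcal S|+n(n+1)$. In (i), both $N_\rho$ and $|\mathcal S|$ are $\Theta(n^\ell)$. In (ii), $|\mathcal S|\le2^n$ and
$$N_\rho\ge\operatorname{tr}P-\rho2^n=2^n\big((1-\delta)^n-\tfrac12\big)\ge2^n/4 .$$
The bound $16m2^{-n}$ stated after the corollary follows from Theorem 1 and (1). With negative pairs, $\Delta=\lambda/(2n)$ and so $\Lambda=O(n)$. The normalized read-out $(\sqrt\Lambda\,y,w)/\sqrt{\Lambda n+1}$ has $\|\mathbb E[vF]\|^2=2/(\pi(\Lambda n+1))$. □

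*Proof of Proposition 2.* Use the transport of Appendix C.1 with $\xi=\psi_i\mathbf e_j$, for the eigenfunctions in (7). At a local minimizer the second derivative of the loss is non-negative. As $b\to\infty$, the functions $s$ tend in $L^2$ to the orthonormal family $s_{ij}:=\psi_i(u)v_j$.

(i) We may assume $\mathbb E\mathsf K(z,z)<\infty$. By (6) the negative-pair term equals $\|\mathbb E\varphi(f)+t\,\mathbb E[\varphi(f)s]\|^2$. Lemma 1 therefore gives $Q(\psi_i\mathbf e_j)\le\|\mathbb E[\varphi(f)s_{ij}]\|^2$. Sum over $i$ and $j$, and apply (7) and Bessel's inequality. This last step is the one used in statistical query lower bounds (Blum et al., 1994).

(ii) Let $K$ be the integral operator on views with kernel $e^{\langle f(x),f(x')\rangle/\tau}$. It is positive semidefinite with trace $e^{1/\tau}$, and $K1\ge e^{-1/\tau}$. By (6) the negative-pair term equals $\tau\,\mathbb E[(1+ts)\log(K1+tKs)]$. Its second derivative at zero is
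$$2\tau\,\mathbb E\Big[s\,\frac{Ks}{K1}\Big]-\tau\,\mathbb E\Big[\Big(\frac{Ks}{K1}\Big)^2\Big].$$
Hence $Q(\psi_i\mathbf e_j)\le\tau\langle s_{ij},(K1)^{-1}Ks_{ij}\rangle$. The sum of these inner products is at most the trace norm of $(K1)^{-1}K$, which is at most $e^{2/\tau}$. Apply (7). □

## G LIMITATIONS

**Unrestricted encoders.** A restricted network may be unable to express the substitutions, so its local minimizers in parameter space can escape the bounds.

**Population quantities.** The separation in Section 4 concerns storage. It gives no saving in samples, since the kernel that replaces the memory is exponentially large.

**The data model.** The factors are independent of the content. The threshold $\rho$ is obtained exactly for symmetric and for product content. For arbitrary content, Theorem 2(i) counts only functions with correlation near one. For non-Gaussian factors, Theorem 3 treats near-global minimizers only.

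**Other training rules.** Alignment terms that are not inner products are covered only through Theorem 4. That theorem assumes a slow teacher and depends on $\kappa$ and $L$. Simultaneous student and teacher updates without an objective, and trajectories that never settle, remain open.
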